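# Fewer Leaders for Projection-free Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The sampled Follow-the-Perturbed-Leader algorithm of Hazan and Minasyan plays the average of $m$ perturbed leaders. Besides the usual $\sqrt T$ term, its regret contains a sampling cost of $T/\sqrt m$ for convex losses and $T/m$ for smooth ones. We ask whether these Monte Carlo rates are the true price of averaging.

They are not. If most of each perturbation is drawn once, and only a small part is redrawn in each round, the costs in dimension $d$ fall to $\tilde O(T\sqrt d/m)$ and $\tilde O(Td/m^2)$. The computation is unchanged and the adversary may be adaptive. The leaders may also come from $m$ different non-convex sets, which gives an online version of the Shapley–Folkman theorem. For sets with polynomially many points, the regret is minimax optimal in $T$, $d$ and $m$ up to logarithms. We also show that no better estimator of the expected leader could give this improvement.

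## 1 Introduction

Follow-the-Perturbed-Leader (FPL) learns linear losses with one linear optimization per round (Kalai and Vempala, 2005). For convex losses a single leader is not enough, because a leader is typically an extreme point and the best action may lie deep inside the set. Hazan and Minasyan (2020) therefore play the average of $m$ independent leaders. They treat it as an estimate of the expected leader and pay for the estimation error in every round. The payment is $1/\sqrt m$ in general and $1/m$ for smooth losses, and the second rate is what produces their $T^{2/3}$ projection-free regret bound.

We study how small this payment can be. Nothing in their algorithm requires the $m$ oracles to be the same, so we allow them to differ.

**Definition 1.1.** An **$m$-leader algorithm** has linear optimization oracles for sets $A_1,\dots,A_m\subset\mathbb R^d$. In each round it calls every oracle once and plays the uniform average of the answers. It competes with the best fixed point of $\mathcal K=\frac1m\sum_j\operatorname{conv}A_j$.

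When all $A_j$ equal one convex set, this is the setting of Hazan and Minasyan. When they differ, it describes $m$ agents with indivisible choices who respond to prices, with a loss that depends on their aggregate. The $m$ calls together then amount to a single linear optimization over $\mathcal K$.

There is a natural target. By the Shapley–Folkman theorem (Starr, 1969), if the sets lie in the unit ball, then every point of $\mathcal K$ is within distance
$$\varepsilon=\frac{\sqrt{\min\{d,m\}}}{m}$$
of an average of $m$ points, one from each set. For $m\gg d$ this is far below $1/\sqrt m$. However, the usual proof chooses the $m$ points jointly, so that all but $d$ of them need no rounding. Perturbed leaders are computed separately, and none of them sees the others' answers.

### 1.1 Our Results

We show that perturbed leaders reach this target without coordination. In each round our perturbations are still $m$ independent Gaussians. Only their correlation across rounds is new. In the introduction we suppress the bounds on norms, gradients and smoothness.

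**Theorem 1.2.** *There is an $m$-leader algorithm (Algorithm 1), using $O(d)$ arithmetic per oracle call, whose regret against an adaptive adversary is*
$$\tilde O\big(\omega\sqrt T+T\varepsilon\big)\ \text{ for convex losses},\qquad \tilde O\big(\omega\sqrt T+T\varepsilon^2\big)\ \text{ for smooth losses},$$
*in expectation and with high probability. Here $\omega\le\sqrt d$ always, and $\omega\le\sqrt{2\log N}$ if each set has at most $N\ge2$ points. Every $m$-leader algorithm has regret $\Omega(\sqrt T+T\varepsilon)$ and $\Omega(\sqrt T+T\varepsilon^2)$ respectively, already on sets of at most $d+1$ points.*

| Perturbations | Non-smooth | Smooth | Reference |
|---|---|---|---|
| Redrawn every round | $\Theta(1/\sqrt m)$ | $\Theta(1/m)$ | Hazan and Minasyan (2020); Proposition 6.1 |
| Never redrawn | $\Omega(d/m)$ | $\Omega(d/m)$ | Proposition 6.1 |
| Partly redrawn | $\tilde O(\sqrt d/m)$ | $\tilde O(d/m^2)$ | **Theorem 3.1** |
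| Any $m$-leader algorithm | $\Omega(\sqrt d/m)$ | $\Omega(d/m^2)$ | Theorem 3.3 |

*Table 1: The cost per round of playing an average of $m$ leaders, for $m\ge d\ge2$ and large $T$.*

In fixed dimension, the number of leaders needed for $\tilde O(\sqrt T)$ regret drops from $T$ to $\sqrt T$ for convex losses, and from $\sqrt T$ to $T^{1/4}$ for smooth losses. With one oracle call per round, the blocking reduction of Hazan and Minasyan now gives $\tilde O(\sqrt d\,T^{3/5})$ regret for smooth oblivious losses, in place of their $O(\sqrt d\,T^{2/3})$. It gives the exponent $2/3$ with no smoothness at all.

**Techniques.** The obvious approach is to estimate the expected leader more accurately, for example by antithetic or stratified sampling. This fails. Already in dimension $O(\log m)$, every estimator that makes $m$ oracle calls has squared error $\tilde\Omega(1/m)$ (Proposition 6.2).

We instead make most of the error harmless. Once the perturbations are frozen, the average leader is the gradient of a convex function of the cumulative loss gradient. The error of the frozen sample then telescopes and is paid only once. Two obstacles remain.

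1. The adversary can steer the cumulative gradient to a point where several leaders are tied, and then oscillate across the ties. Fresh noise prevents this, but it brings back sampling error.
2. The cumulative gradient depends on the frozen sample, so we cannot average over that sample round by round.

For the first, we prove that redrawing a fraction $\rho$ of a perturbation gives its leader a variance of only $O(\rho\omega)$ on average. For the second, we show that no choice of the cumulative gradient does more extra harm than $\tilde O(d)$ worst-case leaders would. A suitable $\rho$ then makes the total variance of the $m$ leaders $\tilde O(d)$ instead of $m$.

**Paper structure.** Section 2 gives the setting and Section 3 states the results. Section 4 bounds the regret for a fixed frozen sample. Section 5 shows that a random sample is good everywhere and completes the upper bounds. Section 6 contains the lower bounds. The remaining proofs are in the appendix.

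### 1.2 Related Work

**Perturbed leaders.** The closest work is Hazan and Minasyan (2020), from which we take the algorithmic template, the use of smoothness together with unbiasedness, and the blocking reduction. Suggala and Netrapalli (2020) extend their bound to $\alpha$-Hölder gradients, with cost $m^{-(1+\alpha)/2}$ per round. To our knowledge this was the best sampling cost known for averaged leaders. We replace it by $(\sqrt d/m)^{1+\alpha}$, up to logarithms.

The view of FPL as the gradient of a smoothed potential, and the Gaussian Hessian bounds, follow Abernethy et al. (2014). Kalai and Vempala (2005) observe that one perturbation can be reused against an oblivious linear adversary. Devroye et al. (2013) correlate perturbations over time to reduce the number of switches.

**Projection-free online learning.** Online Frank–Wolfe has regret $T^{3/4}$ with one call per round (Hazan and Kale, 2012), and this is optimal among dimension-free bounds (Aggarwal, 2026; Weibel et al., 2026). Mhammedi (2022) obtains the exponent $2/3$ for non-smooth losses on general sets with $\tilde O(d)$ calls per round.

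Cutting-plane methods (Lee et al., 2015) can approximate a projection with $\tilde O(d)$ sequential linear optimizations and much more arithmetic. Combined with blocking, they give $\tilde O(\sqrt{dT})$ regret with one call per round. Our one-call corollary is therefore an improvement in the exponent of $T$ among methods with $O(d)$ arithmetic per call. It does not improve on the oracle count of cutting planes.

For distinct sets, Theorem 1.2 can beat all of these approaches in regret. Take $d=\sqrt T$, $m=T^{3/4}$, polynomially many points per set, and non-smooth losses. With one call to each oracle per round, independent sampling guarantees $T^{5/8}$. Frank–Wolfe and cutting planes guarantee $T^{3/4}$, even though they may play fractional points. Our bound is $\tilde O(\sqrt T)$.

**Sums of non-convex sets.** The Shapley–Folkman theorem bounds the relaxation gap of separable offline problems (Aubin and Ekeland, 1976), and Bonnans et al. (2023) study smooth functions of an aggregate. The idea that a generic perturbation leaves few agents indifferent appears in Udell and Boyd (2016) and Hsu et al. (2016). Our Lemma 5.2 is a quantitative statement about near-indifference, in the spirit of the dispersion condition of Balcan et al. (2018). Genericity alone is not enough online, as the second row of Table 1 shows.

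## 2 Problem Setting

In round $t$ the player chooses $x_t\in\mathcal K=\frac1m\sum_j\operatorname{conv}A_j$, and the adversary chooses a loss $f_t:\mathcal K\to\mathbb R$. The regret is
$$\mathcal R_T=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x).$$
The sets are fixed before the player draws any randomness. The adversary is adaptive: when choosing $f_t$ it knows everything except the randomness drawn in round $t$. In particular, it knows the frozen perturbations.

Norms are Euclidean, $v$ denotes a standard Gaussian vector in $\mathbb R^d$, and $\tilde O$ hides logarithmic factors.

**Assumption 2.1.** Each $A_j$ is non-empty and compact, and its points have norm at most $D$.

**Assumption 2.2.** Each $f_t$ is convex and has a subgradient map $\nabla f_t$ with $\|\nabla f_t(x)\|\le G$ on $\mathcal K$.

For $\alpha\in[0,1]$, the losses are *$(\alpha,\beta)$-smooth* if $\|\nabla f_t(x)-\nabla f_t(x')\|\le\beta\|x-x'\|^\alpha$ for all $x\ne x'$ in $\mathcal K$. Ordinary smoothness is the case $\alpha=1$.

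**Linear Optimization Oracles.** The player can evaluate measurable maps
$$\mathcal O_j(w)\in\arg\max_{a\in A_j}\langle w,a\rangle .$$
Write $M_j(w)=\max_{a\in A_j}\langle w,a\rangle$, and let $M_j^r(w)=\mathbb E\,M_j(w+rv)$ for $r>0$. Fix a number $\omega\in[1,\sqrt d]$ such that
$$\frac1m\sum_{j=1}^m\mathbb E\,M_j(v)\le\omega D .$$
The value $\sqrt d$ is always valid. If each $A_j$ has at most $N\ge2$ points, or is a polytope with at most $N$ vertices, the standard bound on Gaussian maxima allows $\omega=\min\{\sqrt d,\sqrt{2\log N}\}$.

**Lemma 2.3.** *The function $M_j^r$ is convex and infinitely differentiable, and $M_j^r\ge M_j$. For every $w$,*
$$\nabla M_j^r(w)=\mathbb E\,\mathcal O_j(w+rv),\qquad 0\preceq\nabla^2M_j^r(w)\preceq\frac Dr I,\qquad \operatorname{tr}\nabla^2M_j^r(w)\le\frac{\mathbb E\,M_j(v)}r .$$

## 3 Algorithm and Main Theorem

Algorithm 1 has a noise scale $\sigma>0$ and a refresh fraction $\rho\in[0,1]$. With $\rho=1$ it is the Gaussian version of the sampled FPL of Hazan and Minasyan. With $\rho=0$ the perturbations are never redrawn.

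> **Algorithm 1: Partially Frozen Follow-the-Perturbed-Leader**
>
> **Input:** oracles $\mathcal O_1,\dots,\mathcal O_m$, horizon $T$, parameters $\sigma,\rho$.
>
> Draw independent standard Gaussians $u^1,\dots,u^m$. Set $b^j=\sigma\sqrt{1-\rho^2}\,u^j$, $s=\rho\sigma$ and $y_0=0$.
>
> **For** $t=1,\dots,T$:
> 1. Draw independent standard Gaussians $v_t^1,\dots,v_t^m$.
> 2. Compute $x_t^j=\mathcal O_j(y_{t-1}+b^j+s\,v_t^j)$ for $j=1,\dots,m$.
> 3. Play $x_t=\frac1m\sum_jx_t^j$.
> 4. Observe $\nabla_t=\nabla f_t(x_t)$ and set $y_t=y_{t-1}-\nabla_t$.

The $m$ calls of a round can run in parallel. Leader $j$ needs only the common vector $y_{t-1}$ and its own noise.

**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.2 hold. Let $\Lambda=5d\log(4mT)$, choose $\kappa\in[1,\omega]$, and set*
$$\sigma=G\sqrt{\frac{\kappa T}{\omega}},\qquad \rho=\min\Big\{1,\frac{\Lambda}{\kappa m}\Big\},\qquad \nu=\min\Big\{\frac1{\sqrt m},\frac{\sqrt{5\omega\Lambda/\kappa}}{m}\Big\}.$$
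*For general convex losses, even if $f_t$ is chosen after $x_t$ is revealed, Algorithm 1 satisfies*
$$\mathbb E\,\mathcal R_T\le4GD\sqrt{\kappa\omega T}+GD\,T\nu. \tag{3.1}$$
*For $(\alpha,\beta)$-smooth losses and the adaptive adversary of Section 2, it satisfies*
$$\mathbb E\,\mathcal R_T\le4GD\sqrt{\kappa\omega T}+\beta\,T(D\nu)^{1+\alpha}. \tag{3.2}$$

**Remark 3.2.** The tuning does not depend on $\alpha$ or $\beta$. With $\kappa=\omega$ we have $\nu\le5\varepsilon\sqrt{\log(4mT)}$, which gives the upper bounds of Theorem 1.2. The first term is then at most $4GD\sqrt{dT}$, of the same order as in Hazan and Minasyan. With $\kappa=1$ the first term is at most $4GDd^{1/4}\sqrt T$, and $\nu$ grows by a factor of at most $\sqrt\omega$.

The following lower bound holds even for players who know the sets and have unlimited computation.

**Theorem 3.3.** *Let $G=D=\beta=1$ and $\alpha\in[0,1]$. For all $d,m,T$ there is a set $A$ of at most $d+1$ points with the following property. If $A_1=\dots=A_m=A$, then every algorithm that plays averages of $m$ points of $A$ has*
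$$\mathbb E\,\mathcal R_T\ge\max\Big\{\frac{\sqrt T}3,\ \frac{T\varepsilon^{1+\alpha}}{16}\Big\}$$
*on some fixed sequence of $(\alpha,\beta)$-smooth losses.*

For a single convex set, blocking turns Theorem 3.1 into a guarantee with one call per round.

**Corollary 3.4.** *Let $\mathcal K$ be a compact convex set in the ball of radius $D$, with a known point $x_0$. With one linear optimization and $O(d)$ arithmetic operations in every round, one can obtain expected regret*

- *$\tilde O(GD\,d^{5/12}T^{2/3})$ for convex losses against an adaptive adversary;*
- *$\tilde O\big((GD+\beta D^2)\sqrt d\,T^{3/5}\big)$ for $(1,\beta)$-smooth losses against an oblivious adversary.*

## 4 The Case of a Fixed Sample

We first treat $b^1,\dots,b^m$ as constants and assume $s>0$. Define
$$\Phi(y)=\frac1m\sum_{j=1}^mM_j^s(y+b^j),\qquad \hat x_t=\nabla\Phi(y_{t-1}).$$
By Lemma 2.3, $\hat x_t$ lies in $\mathcal K$ and is the mean of $x_t$ given the past. It need not be close to the expected leader, and the analysis never compares the two.

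For a differentiable function $F$, write
$$B_F(y,g)=F(y+g)-F(y)-\langle\nabla F(y),g\rangle .$$
In the next lemma, the bias introduced by the frozen sample appears only through a quantity $W$ that is paid once.

**Lemma 4.1.** *Let $W=\Phi(0)+\frac1m\sum_jM_j(-b^j)$. On every run of Algorithm 1,*
$$\mathcal R_T\le W+\sum_{t=1}^TB_\Phi(y_{t-1},-\nabla_t)+\sum_{t=1}^T\langle\nabla_t,x_t-\hat x_t\rangle. \tag{4.1}$$
*Moreover, $\mathbb E\,W\le2\sigma\omega D$.*

*Proof.* Write the best point in hindsight as $x^*=\frac1m\sum_ja_j$ with $a_j\in\operatorname{conv}A_j$. Since $M_j^s\ge M_j$,
$$\Phi(y_T)\ge\frac1m\sum_j\langle a_j,y_T+b^j\rangle\ge\langle x^*,y_T\rangle-\frac1m\sum_jM_j(-b^j).$$
By the definition of $B_\Phi$,
$$\Phi(y_T)-\Phi(0)=\sum_t\big[B_\Phi(y_{t-1},-\nabla_t)-\langle\nabla_t,\hat x_t\rangle\big].$$
As $y_T=-\sum_t\nabla_t$, these two displays give
$$\sum_t\langle\nabla_t,\hat x_t-x^*\rangle\le W+\sum_tB_\Phi(y_{t-1},-\nabla_t).$$
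Convexity gives $\mathcal R_T\le\sum_t\langle\nabla_t,x_t-x^*\rangle$, and (4.1) follows.

Finally, $b^j+sv$ has the law of $\sigma v$, and $M_j$ is positively homogeneous. Hence
$$\mathbb E\,W=\sigma\big(1+\sqrt{1-\rho^2}\big)\frac1m\sum_j\mathbb E\,M_j(v)\le2\sigma\omega D. \qquad\square$$

## 5 Sample Efficiency via Partial Freezing

It remains to bound the two sums in (4.1). The first measures the curvature of $\Phi$. The second is governed by the variance that fresh noise gives each leader,
$$V_j(w)=\mathbb E\,\|\mathcal O_j(w+sv)-\nabla M_j^s(w)\|^2\in[0,D^2].$$
If $v'$ is an independent copy of $v$, then
$$V_j(w)=\tfrac12\,\mathbb E\,\|\mathcal O_j(w+sv)-\mathcal O_j(w+sv')\|^2. \tag{5.1}$$

The oracle may be discontinuous, so $V_j(w)$ can be of order $D^2$ however small $s$ is. On average over the frozen perturbation it is small. The proof uses the Maurey–Pisier rotation argument (Pisier, 1986).

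**Lemma 5.1.** *For every fixed $y$ and every $j$, $\ \mathbb E\,V_j(y+b^j)\le2\rho D\,\mathbb E\,M_j(v)$.*

*Proof.* We drop the index $j$. The vectors $(b+sv)/\sigma$ and $(b+sv')/\sigma$ are standard Gaussians with cross-covariance $(1-\rho^2)I$. Let $z,z'$ be independent standard Gaussians and put $z_\phi=z\cos\phi+z'\sin\phi$. The pair above has the law of $(z_0,z_\theta)$, where
$$\theta=\arccos(1-\rho^2)=2\arcsin(\rho/\sqrt2)\le\pi\rho/2\le 2\rho .$$
Two oracle answers are at distance at most $2D$, so (5.1) gives
$$\mathbb E\,V(y+b)\le D\;\mathbb E\,\|\mathcal O(y+\sigma z_0)-\mathcal O(y+\sigma z_\theta)\|. \tag{5.2}$$

We bound the right side first with $\nabla M^r$ in place of $\mathcal O$. The derivative $\dot z_\phi$ is a standard Gaussian independent of $z_\phi$. For a fixed positive semidefinite matrix $H$ we have $\mathbb E\|Hv\|\le\|H\|_F\le\operatorname{tr}H$. Therefore
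$$
\begin{aligned}
\mathbb E\,\|\nabla M^r(y+\sigma z_0)-\nabla M^r(y+\sigma z_\theta)\|
&\le\sigma\int_0^\theta\mathbb E\,\|\nabla^2M^r(y+\sigma z_\phi)\,\dot z_\phi\|\,d\phi\\
&\le\sigma\theta\;\mathbb E\operatorname{tr}\nabla^2M^r(y+\sigma z)\\
&=\sigma\theta\operatorname{tr}\nabla^2M^{\sqrt{r^2+\sigma^2}}(y)\ \le\ \theta\;\mathbb E\,M(v).
\end{aligned}
$$
The last step is Lemma 2.3.

The convex function $M$ is differentiable almost everywhere. At each such point $w$ the maximizer is unique, so by compactness $\mathcal O$ is continuous at $w$. Hence $\nabla M^r(w)\to\mathcal O(w)$ as $r\to0$. By dominated convergence the same bound holds for $\mathcal O$, and (5.2) completes the proof. $\square$

Lemma 5.1 cannot be applied at $y_{t-1}$, which depends on the frozen sample. The next lemma covers all reachable points at once. It is important that the summands are non-negative: this makes the additive loss $\tilde O(d)$, where Hoeffding's inequality would give $\tilde O(\sqrt{dm})$.

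**Lemma 5.2.** *Suppose $s\ge G/m$. There is a random variable $L$, determined by $b^1,\dots,b^m$, with $\mathbb E\,e^L\le e^\Lambda$, such that for all $\|y\|\le GT$ and $\|g\|\le G$,*
$$\sum_{j=1}^mV_j(y+b^j)\le D^2(4\rho\omega m+L),\qquad B_\Phi(y,g)\le\frac{DG^2}{\sigma}\Big(1+\frac{L}{2\rho m}\Big).$$

*Proof.* Define
$$X_j(y)=\frac{V_j(y+b^j)}{D^2},\qquad Y_j(y,g)=\frac{2s}{DG^2}\,B_{M_j^s}(y+b^j,g).$$
Both lie in $[0,1]$, the second by Lemma 2.3. For fixed arguments they are independent across $j$.

*Means.* Lemma 5.1 gives $\sum_j\mathbb E\,X_j(y)\le2\rho\omega m$. Averaging $M_j^s(\cdot+b^j)$ over $b^j$ gives $M_j^\sigma$. Hence
$$\mathbb E\,Y_j(y,g)=\frac{2s}{DG^2}B_{M_j^\sigma}(y,g)\le\frac s\sigma=\rho .$$

*Continuity.* In (5.1), $V_j(w)$ is the mean of a function of $(w+sv,w+sv')$ with values in $[0,2D^2]$. By Pinsker's inequality, moving $w$ by $\Delta$ changes the law of this pair by at most $\|\Delta\|/(\sqrt2s)$ in total variation. So $X_j$ is Lipschitz with constant $\sqrt2/s\le2m/G$.

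The gradient of $B_{M_j^s}(w,g)$ in $g$ is $\nabla M_j^s(w+g)-\nabla M_j^s(w)$, which has norm at most $DG/s$. Its gradient in $w$ is the same vector minus $\nabla^2M_j^s(w)g$, which has norm at most $2DG/s$. So $Y_j$ is $(4/G)$-Lipschitz in $y$ and $(2/G)$-Lipschitz in $g$.

*Nets.* Take nets of mesh $G/(6m^2)$ inside the balls of radii $GT$ and $G$. Each can be chosen with at most $a^d$ points, where $a=13m^2T$. Moving $y$ and $g$ to the nearest net points changes each of $\sum_jX_j$ and $\sum_jY_j$ by at most $1$. Let $\mathcal S$ be the collection of these sums evaluated at net points. Then
$$|\mathcal S|\le a^d+a^{2d}\le(4mT)^{4d}.$$

*Concentration.* On $[0,1]$ we have $e^x\le1+2x$. By independence, every $S\in\mathcal S$ therefore satisfies $\mathbb E\,e^{S}\le e^{2\mathbb ES}$. Put
$$L=1+\max_{S\in\mathcal S}\,(S-2\,\mathbb ES).$$
Then $\mathbb E\,e^L\le e|\mathcal S|\le e^\Lambda$. For all admissible $y$ and $g$,
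$$\sum_jX_j(y)\le4\rho\omega m+L,\qquad \sum_jY_j(y,g)\le2\rho m+L .$$
Since $B_\Phi(y,g)=\frac{DG^2}{2sm}\sum_jY_j(y,g)$ and $s=\rho\sigma$, both claims follow. $\square$

*Proof of Theorem 3.1.* Let $\mathbb E_t$ denote expectation given everything that precedes the draw of $v_t^1,\dots,v_t^m$. Under this conditioning the leaders of round $t$ are independent, so
$$\mathbb E_t\|x_t-\hat x_t\|^2=\frac1{m^2}\sum_jV_j(y_{t-1}+b^j)\le\frac{D^2}m. \tag{5.3}$$
We claim that for every $t$,
$$\mathbb E\,\|x_t-\hat x_t\|^2\le D^2\nu^2,\qquad \mathbb E\,B_\Phi(y_{t-1},-\nabla_t)\le\frac{3\kappa DG^2}{2\sigma}. \tag{5.4}$$

Suppose first that $\rho=1$. Then $\Lambda\ge\kappa m$, so $\nu=1/\sqrt m$ and (5.3) gives the first bound. Since $s=\sigma$, Lemma 2.3 gives the second.

Otherwise $\rho=\Lambda/(\kappa m)$. As $\sqrt{\kappa\omega}\le\sqrt d\le\Lambda$,
$$s=\frac{G\Lambda\sqrt T}{m\sqrt{\kappa\omega}}\ge\frac Gm ,$$
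so Lemma 5.2 applies. We always have $\|y_{t-1}\|\le GT$, and Jensen's inequality gives $\mathbb EL\le\Lambda$. Thus
$$\mathbb E\,\|x_t-\hat x_t\|^2\le\frac{D^2}{m^2}\Big(\frac{4\omega\Lambda}{\kappa}+\Lambda\Big)\le\frac{5D^2\omega\Lambda}{\kappa m^2},\qquad \mathbb E\,B_\Phi(y_{t-1},-\nabla_t)\le\frac{DG^2}{\sigma}\Big(1+\frac\kappa2\Big).$$
Together with (5.3) and $\kappa\ge1$, this proves (5.4).

The first two terms of (4.1) now have total expectation at most
$$2\sigma\omega D+\frac{3\kappa DG^2T}{2\sigma}=\frac72\,GD\sqrt{\kappa\omega T}.$$
For general convex losses, $\langle\nabla_t,x_t-\hat x_t\rangle\le G\|x_t-\hat x_t\|$ however $f_t$ is chosen. By (5.4) this has expectation at most $GD\nu$, which proves (3.1).

For smooth losses we move the gradient to the mean, as Hazan and Minasyan do:
$$\langle\nabla_t,x_t-\hat x_t\rangle\le\langle\nabla f_t(\hat x_t),x_t-\hat x_t\rangle+\beta\|x_t-\hat x_t\|^{1+\alpha}.$$
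Both $f_t$ and $\hat x_t$ are determined before the fresh noise is drawn, so the first term has mean zero. By Jensen's inequality and (5.4), the second has mean at most $\beta(D\nu)^{1+\alpha}$. This proves (3.2). $\square$

### 5.1 Reduction to One Call per Round

*Proof of Corollary 3.4.* Take $A_1=\dots=A_m=\mathcal K$, $\omega=\sqrt d$ and $\kappa=1$, with $m\le T$ chosen below. Split time into blocks $0,1,2,\dots$ of $m$ rounds, and play $x_0$ in block $0$.

To spread the calls evenly we interleave two copies, as in Aggarwal (2026). One copy of Algorithm 1 handles blocks $1,3,\dots$, and an independent copy handles blocks $2,4,\dots$. A copy plays one action throughout a block and receives the sum of that block's losses. Its $m$ queries for block $i$ depend only on losses up to block $i-2$. They can therefore be made one per round during block $i-1$.

Each copy is run with horizon $n=\lceil T/m\rceil$, padded with zero losses, so $mn\le2T$. Its gradient bound is $Gm$ and its smoothness constant is $\beta m$. Block $0$ costs at most $2GDm$.

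The bound (3.1) allows a block's loss to depend on that block's action. So against an adaptive adversary the expected regret is
$$\tilde O\Big(GD\sqrt{\omega Tm}+GD\,\frac{T\sqrt{\omega d}}m\Big).$$
The choice $m=\lceil(dT)^{1/3}\rceil$ gives $\tilde O(GD\,\omega^{1/2}d^{1/6}T^{2/3})$.

Against an oblivious adversary the block losses are fixed in advance, so (3.2) applies and gives
$$\tilde O\Big(GD\sqrt{\omega Tm}+\beta D^2\,\frac{T\omega d}{m^2}\Big).$$
The choice $m=\lceil(\omega d^2T)^{1/5}\rceil$ gives $\tilde O\big((GD+\beta D^2)\,\omega^{3/5}d^{1/5}T^{3/5}\big)$.

Substituting $\omega=\sqrt d$ gives both claims. If the chosen $m$ exceeds $T$, the claim follows from the trivial bound $2GDT$. $\square$

### 5.2 High Probability Bounds

A bad frozen sample would affect every round, so one might expect heavy tails. The exponential moment in Lemma 5.2 rules this out.

**Theorem 5.3.** *Let $p\in(0,1)$, and replace $\Lambda$ by $\Lambda+\log(3/p)$ in the definitions of $\rho$ and $\nu$. In each setting of Theorem 3.1, with probability at least $1-p$, the regret $\mathcal R_T$ is at most the right side of (3.1) or (3.2), respectively, plus $6GD\sqrt{T\log(3/p)}$.*

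## 6 Lower Bounds

The lower bound for all algorithms comes from the standard tight example for the Shapley–Folkman theorem.

*Proof of Theorem 3.3.* Let $n=\min\{d,m\}$, $A=\{0,e_1,\dots,e_n\}$ and $x^*=\frac1{2m}\sum_{i\le n}e_i\in\operatorname{conv}A$. Every coordinate of a play is a multiple of $1/m$. So every play is at distance at least $h=\sqrt n/(2m)=\varepsilon/2$ from $x^*$.

In every round use the loss $f(x)=\frac12h^{\alpha-1}H(\|x-x^*\|)$, where $H(r)=r^2/2$ for $r\le h$ and $H(r)=hr-h^2/2$ for $r>h$. This loss is convex. Its gradient is $\frac12h^{\alpha-1}$ times the projection of $x-x^*$ onto the ball of radius $h$. Hence $\|\nabla f\|\le1$, and gradients at points a distance $r$ apart differ by at most
$$\tfrac12h^{\alpha-1}\min\{r,2h\}\le r^\alpha .$$
We have $f(x^*)=0$, while every play loses at least $h^{1+\alpha}/4\ge\varepsilon^{1+\alpha}/16$.

For the other term, let $f_t(x)=\eta_t\langle e_1,x\rangle$ with independent uniform signs $\eta_t$. The player's expected loss is zero. By Khintchine's inequality, the better of $0$ and $e_1$ has expected loss $-\frac12\mathbb E|\sum_t\eta_t|\le-\sqrt{T/8}$. Some fixed sign sequence therefore forces expected regret at least $\sqrt T/3$. $\square$

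The same proof applies to the convex set $\operatorname{conv}A$ with an oracle that returns vertices.

Next we show that both parts of the perturbation are needed. We keep $G=D=1$.

**Proposition 6.1.**

*(a) Let $d=1$ and $A_j=\{-1,1\}$. Suppose that, given the past, the $m$ leaders of each round are independent and identically distributed, as they are when $\rho=1$. Then the expected regret is at least $T/(2m)$ for $f_t(x)=x^2/2$, and at least $T/(7\sqrt m)$ for $f_t(x)=|x|$.*

*(b) Let $d\ge2$, $n=\min\{d-1,m\}$ and $\rho=0$. There are sets of at most two points each, and an adaptive adversary with linear losses, such that Algorithm 1 has expected regret at least $\frac n{3m}(T-6\sigma\sqrt n-6)$.*

Finally, the improvement cannot be obtained by estimating the expected leader more accurately. In the first round the expected leader is $\mathbb E\,\mathcal O(v)$. This point is the same for Gaussian perturbations and for perturbations uniform in a ball.

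**Proposition 6.2.** *Let $k=\lceil\log_2(4m)\rceil$ and $d\ge k+1$. Consider any randomized procedure that makes $m$ possibly adaptive oracle calls and outputs a point $\bar x$. There is a polytope in the unit ball of $\mathbb R^d$, with an exact oracle $\mathcal O$, such that*
$$\mathbb E\,\big\|\bar x-\mathbb E_v\,\mathcal O(v)\big\|^2\ge\frac1{1024\,m\,k^3}.$$

In dimension $k+1$ the squared estimation error is thus $\tilde\Omega(1/m)$, while Algorithm 1 pays a sampling cost of only $\tilde O(1/m^2)$ per round on smooth losses.

## 7 Discussion

The price of playing an average of $m$ leaders is set by the Shapley–Folkman radius, which for $m\gg d$ is far smaller than the Monte Carlo error. Reaching it requires only that the perturbations be correlated over time.

Up to logarithms, our bounds determine the minimax regret for sets with polynomially many points. They also determine it for arbitrary sets once the term linear in $T$ dominates, that is, when $\sqrt T\,\varepsilon^{1+\alpha}\ge\sqrt d$. For arbitrary sets and shorter horizons, a factor of up to $\omega$ separates the upper and lower bounds. In particular, we do not know whether the leading term $\sqrt{\omega T}$ and the optimal sampling cost can be attained together, which would remove the parameter $\kappa$ from Theorem 3.1.

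## A Proof of the High Probability Bound

*Proof of Theorem 5.3.* Let $\ell=\log(3/p)$, $\lambda=GD\sqrt{8T\ell}$ and $\zeta_t=\langle\nabla_t,x_t-\hat x_t\rangle$. Each of the following events has probability at least $1-p/3$.

1. $L\le\Lambda+\ell$. This follows from Markov's inequality and Lemma 5.2. It is needed only when $\rho<1$, and in that case the larger value of $\rho$ preserves $s\ge G/m$.
2. $W\le\mathbb EW+\lambda$. As a function of $(u^1,\dots,u^m)$, the variable $W$ is Lipschitz with constant $2D\sigma/\sqrt m\le2GD\sqrt T$. Gaussian concentration gives failure probability at most $\exp(-\lambda^2/(8G^2D^2T))=p/3$.
3. $\sum_t\zeta_t\le\sum_t\mathbb E_t\zeta_t+\lambda$. Each $\zeta_t$ lies in $[-2GD,2GD]$, so the Azuma–Hoeffding inequality gives the same failure probability.

On the first event, the computation that proved (5.4) needs no averaging over $L$. With the new values of $\rho$ and $\nu$, it gives for every $t$
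$$\mathbb E_t\|x_t-\hat x_t\|^2\le D^2\nu^2,\qquad B_\Phi(y_{t-1},-\nabla_t)\le\frac{3\kappa DG^2}{2\sigma}.$$
As before, $\mathbb E_t\zeta_t\le GD\nu$ in general, and $\mathbb E_t\zeta_t\le\beta(D\nu)^{1+\alpha}$ for smooth losses. Substituting into (4.1) and using $2\lambda\le6GD\sqrt{T\ell}$ proves the theorem. $\square$

## B Remaining Proofs

*Proof of Lemma 2.3.* We drop the index $j$. The function $M$ is convex and $D$-Lipschitz, and its gradient equals $\mathcal O$ almost everywhere. Its Gaussian convolution $M^r$ is therefore convex and infinitely differentiable, with gradient $\mathbb E\,\mathcal O(w+rv)$. Jensen's inequality gives $M^r\ge M$.

Differentiating the Gaussian density gives
$$\nabla^2M^r(w)=\frac1r\,\mathbb E\big[\mathcal O(w+rv)\,v^\top\big].$$
For a unit vector $e$, the quadratic form is at most $\frac Dr\mathbb E|\langle v,e\rangle|\le\frac Dr$. The trace equals $\frac1r\mathbb E\langle\mathcal O(w+rv),v\rangle$. This is at most $\frac1r\mathbb E\,M(v)$ because every oracle answer lies in $A$. $\square$

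*Proof of Proposition 6.1.* (a) Condition on the past. The play $x$ is an average of $m$ independent signs with a common mean $\mu$. Hence
$$q:=\mathbb Ex^2=\mu^2+\frac{1-\mu^2}m\ge\max\Big\{\mu^2,\frac1m\Big\}.$$
The comparator $0$ has zero loss, so the first claim follows.

A centered sign has variance at most $1$ and fourth moment at most $4$. Thus $\mathbb E(x-\mu)^4\le4/m^2$, and $\mathbb Ex^4\le8(\mu^4+4/m^2)\le40q^2$. Hölder's inequality gives
$$\mathbb E|x|\ge\frac{q^{3/2}}{(\mathbb Ex^4)^{1/2}}\ge\sqrt{\frac q{40}}\ge\frac1{7\sqrt m}.$$

(b) Let $e_0,\dots,e_n$ be orthonormal and put $a_j=(e_0+e_j)/\sqrt2$. Take $A_j=\{0,a_j\}$ for $j\le n$, and $A_j=\{0\}$ otherwise. The point
$$y^*=-\sqrt2\sum_{j=1}^n\langle a_j,b^j\rangle e_j$$
satisfies $\langle a_j,y^*+b^j\rangle=0$ for all $j\le n$. Also $\mathbb E\|y^*\|\le\sigma\sqrt{2n}$.

The adversary first moves $y_t$ to $y^*+e_0/2$, which takes $k\le\|y^*\|+3/2$ rounds. Every play has norm at most $n/m$, so each of these rounds has loss at least $-n/m$.

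It then alternates the loss vectors $e_0,-e_0,e_0,\dots$, so that $y_t$ alternates between $y^*+e_0/2$ and $y^*-e_0/2$. At the first point, leader $j$ returns $a_j$ for every $j\le n$, and the loss is $n/(\sqrt2m)$. At the second, all leaders return $0$ and the loss is zero.

The regret against the comparator $0$ is therefore at least
$$\frac nm\Big(\frac{T-k}3-k\Big)=\frac n{3m}(T-4k).$$
This bound also holds if $k>T$. Taking expectations and using $4\,\mathbb Ek\le6\sigma\sqrt n+6$ completes the proof. $\square$

*Proof of Proposition 6.2.* We work in the first $k+1$ coordinates. Let $N=2^k\in[4m,8m)$, and let $p_1,\dots,p_N$ be the points of $\{\pm1/\sqrt k\}^k$. Put $\theta=\frac12k^{-3/2}$. Draw independent uniform signs $\eta_1,\dots,\eta_N$, and take the convex hull of the points $\frac12(p_i,\theta\eta_i)$. It lies in the unit ball.

*Each call exposes few signs.* Given a query $(w,w')\in\mathbb R^k\times\mathbb R$, the oracle orders the indices by decreasing $\langle w,p_i\rangle$, breaking ties by index. If $w'=0$, it returns the first point. Otherwise it inspects the signs in this order until it finds one equal to $\operatorname{sign}(w')$. It returns that point if it is strictly better than the first point. In all other cases it returns the first point.

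This is an exact oracle, and its answer depends only on the inspected signs. Each call inspects at most two new signs in expectation. After $m$ calls, the set $U$ of uninspected indices therefore has $\mathbb E|U|\ge N-2m\ge N/2$. Given the procedure's randomness and the inspection history, the output $\bar x$ is fixed, and the signs in $U$ are still independent and uniform.

*Each sign matters.* Let $F(\eta)$ be coordinate $k+1$ of $\mathbb E_v\,\mathcal O(v)$. Suppose $\eta_i$ changes from $-1$ to $+1$. For almost every $v$, coordinate $k+1$ of $\mathcal O(v)$ does not decrease:

- If $v_{k+1}>0$, the maximizer either stays the same or becomes point $i$, whose sign is now positive.
- If $v_{k+1}<0$, only the score of point $i$ changes, and it falls. A maximizer with a positive sign was not point $i$, so it remains the maximizer.

Let $E_i$ be the event that $\langle v,p_i\rangle$ exceeds every other $\langle v,p_l\rangle$ by more than $2\theta|v_{k+1}|$, where the inner products use the first $k$ coordinates of $v$. On $E_i$, point $i$ is the maximizer for all signs, so the change raises coordinate $k+1$ by $\theta$.

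The gap between the two best vertices of the cube is $2\min_{l\le k}|v_l|/\sqrt k$. Hence
$$\mathbb P\Big[\bigcup_iE_i\Big]\ge1-k\,\mathbb P\big[|v_1|\le\theta\sqrt k\,|v_{k+1}|\big]=1-\frac{2k}\pi\arctan(\theta\sqrt k)\ge1-\frac1\pi\ge\frac12 .$$
The events $E_i$ are disjoint and equally likely, so $\mathbb P[E_i]\ge1/(2N)$. Changing $\eta_i$ thus raises $F$ by at least $\theta/(2N)$, whatever the other signs are.

*Conclusion.* Under the conditioning above, $\mathbb E[F\eta_i]\ge\theta/(4N)$ for every $i\in U$. The signs in $U$ are orthonormal and centered, so Bessel's inequality shows that $F$ has conditional variance at least $|U|\theta^2/(16N^2)$. The mean squared error of $\bar x$, averaged over the signs, is therefore at least
$$\frac{\theta^2}{32N}\ge\frac1{1024\,m\,k^3}.$$
Some fixed choice of signs attains at least this average. $\square$
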